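# Slow Hebbian plasticity destabilizes phase locking on pure simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kachhvah and Jalan found that Hebbian oscillators on all-to-all pure simplicial complexes desynchronize at a coupling proportional to $\mu/\varepsilon$, the ratio of the saturation and learning rates. We determine how badly this law can fail on other complexes. Let $K$ be the coupling rescaled by $\varepsilon/\mu$. Let $K_c$ be the value at which the nearly in-phase locked state first disappears or loses linear stability as $K$ decreases. For dyadic coupling, $K_c$ is known not to depend on $\mu$. For every simplex dimension $d\ge2$ we construct bounded-degree chains of $N$ oscillators on which the largest $K_c$ over frequencies in $[-\Delta,\Delta]$ has order $\Delta\min\{N^{3/2},1+(\Delta/\mu)^3\}$. The exponent $3/2$ is the largest possible on connected complexes of bounded degree. For independent uniform frequencies on these chains, $K_c=O(\Delta)$ when $\mu\ge\Delta$. When $\mu$ is below a small multiple of $\Delta/N$, it has order $\Delta N$ with probability close to one. Conversely, on any connected complex, a locked state with simplex angles at most $\delta\le1/4$ is stable once $\mu$ exceeds a degree-dependent constant times $K\delta^4$. The chains show that this is sharp up to the constant.

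---

Many-body coupling gives phase oscillators abrupt transitions and large families of coexisting states [1, 2]. Kachhvah and Jalan [3] let the weights of pure triadic and tetradic couplings evolve by a Hebbian rule. They replaced each weight by its stationary value and solved the resulting all-to-all model. For triads this gives the desynchronization point $\lambda_c=9\mu\Delta/4\varepsilon$, and for tetrads a formula of the same form. Their simulations on sparse random complexes also show $\lambda_c$ rising with $\mu$ and falling with $\varepsilon$. The same substitution has since been applied to other learning rules [4].

For the dyadic Hebbian model [5], the substitution loses no information about locked states. Bronski et al. [6] proved that on every graph these states and their stability are those of a static Kuramoto model. The learning rate can affect which state is reached [7], but it affects stability only through the size of the stationary weights. Adaptation can destabilize synchrony of identical oscillators when phase lags are present, in both dyadic and higher-order networks [8, 9]. The model of [3] has no lag.

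This Letter shows that the dyadic theorem fails for simplicial coupling, even at arbitrarily small simplex angles, and finds the exact order of the failure. The reason is that the forces within a simplex need not sum to zero. On a suitable chain this imbalance absorbs frequency mismatch, so with fast learning the chain locks at a coupling independent of its length. A dyadic chain with random frequencies needs a coupling of order $\sqrt N$ [10]. Non-odd dyadic coupling is known to help entrainment in a similar way [11–13], but here the coupling is odd. With slow learning, the same imbalance produces an oscillatory instability.

**Adaptive $d$-simplex interaction:** Let $X$ be a connected pure $d$-dimensional complex on $N$ vertices. Each vertex lies in at most $D$ facets, and in $\langle k\rangle$ facets on average. For a facet $\sigma\ni i$ put
$$\nabla_{i\sigma}u=\sum_{j\in\sigma}(u_j-u_i),\qquad \phi_{i\sigma}=\nabla_{i\sigma}\theta .$$
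The model of [3], where $d=2,3$, is
$$\dot\theta_i=\omega_i+\frac{\lambda}{\langle k\rangle}\sum_{\sigma\ni i}B_{i\sigma}\sin\phi_{i\sigma},\qquad \dot B_{i\sigma}=\varepsilon\cos\phi_{i\sigma}-\mu B_{i\sigma}.\tag{1}$$
We assume $|\omega_i|\le\Delta$. After rescaling the weights, the parameters enter only through $\mu$ and
$$K=\frac{\lambda\varepsilon}{\mu\langle k\rangle}.$$
A *locked state* has constant weights and a common frequency $\Omega$. Its phases solve
$$\xi_i+\sum_{\sigma\ni i}g(\phi_{i\sigma})=0,\qquad \xi_i=\frac{\omega_i-\Omega}{K},\qquad g(\phi)=\sin\phi\cos\phi.\tag{2}$$
It is *stable* if the zero eigenvalue due to global rotation is simple and all other eigenvalues have negative real part.

We follow the backward sweep of [3]. Define $K_c(\omega,\mu)$ as the infimum of those $K_0$ for which there is a continuous family of stable locked states, indexed by $K>K_0$, that tends to the in-phase state as $K\to\infty$. Shifting a phase by $\pi$ and reversing the appropriate weights is a symmetry of (1). Hence every initial pattern of phases $0$ and $\pi$ has the same threshold.

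Equation (2) does not contain $\mu$. The law $\lambda_c\propto\mu/\varepsilon$ says that $K_c$ does not depend on $\mu$ either.

*The role of the simplex angles:* The first result limits what plasticity can do on any complex.

**Theorem 1.** *(a) A locked state with $|\sin\phi_{i\sigma}|\le\delta\le1/4$ for all $i,\sigma$ is stable if*
$$\mu>70\,dD\,K\delta^4\qquad\text{or}\qquad \sqrt{8dD}\,N\delta^2<1 .$$
*(b) There is a constant $C=C(d,D)$ such that, for every $\mu>0$,*
$$\frac{\max_i\omega_i-\min_i\omega_i}{D}\le K_c(\omega,\mu)\le C\Delta N^{3/2}.$$

Centering the frequencies in (b) shows that changing $\mu$ can change $K_c$ by a factor of at most $O(N^{3/2})$.

**Chiral simplicial chains:** A *block* $H$ is a connected pure $d$-complex on $m+1$ vertices, two of which are marked $p$ and $q$. Let $\phi^0$ be the angles of the solution of the linear problem
$$\sum_{\sigma\ni v}\phi^0_{v\sigma}=\mathbf 1_{v=q}-\mathbf 1_{v=p},$$
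and put
$$\kappa=\sum_\sigma\sum_{v\in\sigma}(\phi^0_{v\sigma})^3,\qquad \gamma=\tfrac23\kappa .$$
Exchanging $p$ and $q$ reverses the sign of $\kappa$. We call $H$ *chiral* if $\kappa\ne0$, and label it so that $\kappa>0$. No block is chiral when $d=1$.

For $d\ge2$, take one facet $\{q,x_1,\dots,x_d\}$. For each $k$, add a facet consisting of $x_k$, $p$ and $d-1$ new vertices. In the first facet, $\phi^0$ equals $1$ at $q$ and $-1/d$ at each $x_k$. In the others it equals $1/d$ at $x_k$, $-1/d$ at $p$, and $0$ elsewhere. Thus $\kappa=1-d^{-2}>0$. For $d=2$ this block consists of three triangles.

The chain $X_L$ consists of copies $H_1,\dots,H_L$ of a chiral block. The vertices $p,q$ of $H_n$ are called $p_n,p_{n-1}$, so consecutive copies share one vertex and $N=mL+1$. The symbol $\asymp$ denotes equality up to positive factors depending only on $H$.

*Dependence on the saturation rate:* On these chains the worst-case threshold can be found for all parameters.

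**Theorem 2.** *Fix a chiral block. On $X_L$, for all $L\ge1$ and $\mu,\Delta>0$,*
$$\sup_{\omega\in[-\Delta,\Delta]^N}K_c(\omega,\mu)\asymp\Delta\min\Big\{N^{3/2},\,1+\Big(\frac\Delta\mu\Big)^3\Big\}.$$

In the original variables, the worst-case $\lambda_c$ has the following orders.

| Range of $\mu$ | Order of $\lambda_c$ |
|---|---|
| $\mu\ge\Delta$ | $\Delta\mu/\varepsilon$ |
| $\Delta N^{-1/2}\le\mu\le\Delta$ | $\Delta^4/(\varepsilon\mu^2)$ |
| $\mu\le\Delta N^{-1/2}$ | $N^{3/2}\Delta\mu/\varepsilon$ |

The first line agrees with the law of [3]. In the second, lowering $\mu$ makes the weights larger and yet raises the critical coupling. Frequencies that are nearly worst for $\mu=\Delta N^{-1/2}$ still have $K_c=O(\Delta)$ at $\mu=\Delta$. The factor $N^{3/2}$ allowed by Theorem 1 is therefore attained.

*Random frequencies:* The instability also occurs for the frequency law used in [3].

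**Theorem 3.** *Fix a chiral block, and let the $\omega_i$ be independent and uniform on $[-\Delta,\Delta]$. For every $\rho>0$ there are $c,C>0$ such that, for all large $L$, with probability at least $1-\rho$,*
$$c\Delta N\le K_c(\omega,\mu)\le C\Delta N\qquad\text{for all }0<\mu\le c\Delta/N .$$

For the same frequencies and $\mu\ge\Delta$, Theorem 2 gives $K_c=O(\Delta)$.

*Analytical discussion:* We prove Theorem 2 here. Theorems 1 and 3 and the first two lemmas are proved in the Supplemental Material.

Linearize (1) about a locked state and eliminate the weight perturbations. A number $z\ne0$ with $\operatorname{Re}z\ge0$ is an eigenvalue exactly when the following system has a solution $u\neq0$:
$$\zeta u_i=\sum_{\sigma\ni i}w_{i\sigma}\nabla_{i\sigma}u,\qquad w_{i\sigma}=1-\beta\sin^2\phi_{i\sigma},\qquad \zeta=\frac zK,\qquad \beta=1+\frac{\mu}{z+\mu}.\tag{3}$$
The half-plane $\operatorname{Re}z>0$ corresponds to the disc $|\beta-\frac32|<\frac12$. The stationary-weight approximation amounts to setting $\beta=2$.

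Call a locked state *cohesive* if its phases have real representatives with all $|\phi_{i\sigma}|<\pi/4$.

**Lemma 1.** *For each $K$ there is at most one cohesive state, up to rotation. Suppose one exists for every $K\ge K_1$, with angles that are at most $1/4$ and tend to zero as $K\to\infty$. Let $K_2\ge K_1$. If the state is stable for all $K\ge K_2$, then $K_c\le K_2$. If it is unstable at $K_2$, then $K_c\ge K_2$.*

The next lemma describes how a block transmits a force and a perturbation from $p$ to $q$.

**Lemma 2.** *Let $J$ and $\xi_*=\max_{v\ne q}|\xi_v|$ be small.*

*(a) The equations $J\mathbf 1_{v=p}+\xi_v+\sum_{\sigma\ni v}g(\phi_{v\sigma})=0$, $v\ne q$, have a unique small solution with $\theta_q=0$. It is smooth in the data, and $\phi=J\phi^0+O(|J|^3+\xi_*)$. The output $J'=\sum_{\sigma\ni q}g(\phi_{q\sigma})$ is strictly increasing in $J$, and*
$$J'=J+\sum_{v\ne q}\xi_v-\gamma J^3+O(|J|^5+J^2\xi_*+\xi_*^3).\tag{4}$$

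*(b) Let $|\beta|\le2$ and let $|\zeta|(1+|Y|)$ be small. At these angles, the equations $\zeta(1+Y\mathbf 1_{v=p})u_v=\sum_{\sigma\ni v}w_{v\sigma}\nabla_{v\sigma}u$, $v\ne q$, have a unique solution with $u_q=1$. It satisfies $\sum_{\sigma\ni q}w_{q\sigma}\nabla_{q\sigma}u=-\zeta Y'$, where $Y'$ is analytic in $(\beta,\zeta,Y)$ and*
$$Y'=(1-\kappa\beta J^2)Y+m+r,\tag{5}$$
$$r=O\big(J^2+(1+|Y|)(J^4+|J|\xi_*+\xi_*^2)+|\zeta|(1+|Y|)^2\big).$$

On the chain, start from $J_L=0$ and let $J_{n-1}$ be the output of $H_n$ for the input $J_n$. This solves (2) at every vertex except $p_0$. The remaining equation is
$$J_0+\xi_{p_0}=0.\tag{6}$$

*Upper bound.* Let $K/\Delta$ be large and $\Omega\in[-\Delta,\Delta]$. All $|\xi_v|$ are then at most $2\Delta/K$. Put $J_*=(8m\Delta/\gamma K)^{1/3}$. At $J=\pm J_*$ the cubic term in (4) dominates the forcing and the error. By monotonicity, every block maps $[-J_*,J_*]$ into itself. All angles are therefore $O((\Delta/K)^{1/3})$, uniformly in $L$.

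At $\Omega=-\Delta$ all $\xi_v$ are nonnegative. If a vertex $v\ne p_0$ minimizes $\theta$, its angles are nonnegative, and (2) forces them to vanish. Its neighbours are then minimizers too. Hence $p_0$ is a minimizer, and the left side of (6) is nonnegative. At $\Omega=\Delta$ it is nonpositive for the same reason. So (6) holds for some $\Omega$.

Thus for $K\ge K_1\asymp\Delta$ the cohesive state exists, with angles $O((\Delta/K)^{1/3})$, and Lemma 1 applies. By Theorem 1(a), the state is stable when $\mu>C\Delta^{4/3}K^{-1/3}$. This gives $K_c\le C\Delta(1+(\Delta/\mu)^3)$. Theorem 1(b) supplies the bound $C\Delta N^{3/2}$.

*An instability criterion.* Let $\Gamma$ be the circle of radius $1/10$ about $\beta_0=\frac32+\frac{i\pi}{10}$. The closed disc it bounds lies in $|\beta-\frac32|<\frac12$ and misses the real axis. The function
$$P(\beta)=1+e^{15-10\beta}$$
vanishes at $\beta_0$. On $\Gamma$ it has the form $1-e^{-t}$ with $|t|=1$, so $|P|\ge3-e>1/4$ there.

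For a length scale $\ell$, define
$$M_\ell(\beta)=\frac1\ell\sum_{n=1}^L\prod_{i=1}^{n-1}(1-\kappa\beta J_i^2),\qquad T_k=\sum_{n=k+1}^L\ \prod_{i=k+1}^{n-1}(1-\kappa J_i^2).$$

**Lemma 3.** *For every $C_0$ there are $\ell_0,c_0>0$ with the following property. Suppose $\ell\ge\ell_0$, and a locked state constructed as above satisfies*
$$|J_n|\le C_0\ell^{-1/2},\qquad |\xi_v|\le C_0/\ell,\qquad T_k\le C_0\ell$$
*for all $n,v,k$, together with $|M_\ell-P|\le1/5$ on $\Gamma$. Then for every $\mu\le c_0K/\ell^2$ it has a nonreal eigenvalue with positive real part.*

*Proof.* For $\beta$ on or inside $\Gamma$, put $z=\mu(2-\beta)/(\beta-1)$. Then $\zeta=O(c_0\ell^{-2})$. Since $\operatorname{Re}\beta\ge1.4$, we have $|1-\kappa\beta J_n^2|\le1-\kappa J_n^2$ for large $\ell$.

Set $Y_L=0$ and obtain $Y_{n-1}$ from $Y_n$ by (5). As long as $|Y_n|\le(m+1)C_0\ell$, the error satisfies $r_n=O(\ell^{-1/2}+c_0)$, so we may assume $|r_n|\le1$. Because $T_{n-1}=1+(1-\kappa J_n^2)T_n$, downward induction gives $|Y_n|\le(m+1)T_n$ for all $n$. In particular, $Y_0$ is analytic in $\beta$.

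Iterating (5) gives
$$\Big|\frac{1+Y_0}{m\ell}-M_\ell\Big|\le\frac1\ell+C_0\max_n|r_n|<\frac1{20}$$
for large $\ell_0$ and small $c_0$. By Rouché's theorem, $1+Y_0$ vanishes somewhere inside $\Gamma$.

Now set $u_{p_0}=1$ and extend $u$ block by block using Lemma 2(b). The force of $H_{n+1}$ on $p_n$ is $-\zeta Y_nu_{p_n}$, so (3) holds away from $p_0$. At $p_0$ it reads $\zeta(1+Y_0)=0$. The zero therefore gives an eigenvalue. ∎

*Lower bound.* Put $a=1.1+e^{15}$. Fix a Lipschitz function $j_*$ on $[0,\infty)$ such that:

- it vanishes on $[0,1]$ and on $[1.1,a]$;
- on $[1,1.1]$ it has a bump with $\frac32\int j_*^2=10$;
- it rises linearly to $1$ on $[a,a+1]$ and equals $1$ afterwards.

For any profile $j$, write $S_j(x)=\frac32\int_0^xj^2$. The two intervals where $j_*$ vanishes contribute exactly $P(\beta)$ to $\int e^{-\beta S_{j_*}}$. The bump contributes at most $1/10$, and the tail at most $2e^{-10}$. Hence
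$$\Big|\int_0^\infty e^{-\beta S_{j_*}(x)}dx-P(\beta)\Big|<\frac18\qquad\text{on }\Gamma.\tag{7}$$

Given a large $\ell\le L/(a+2)$, prescribe
$$J_n=(\gamma\ell)^{-1/2}\,j_*(n/\ell)\,\min\{1,(L-n)/\ell\}.$$
Let $\mathcal F(J)=J+O(J^3)$ be the block map with $\xi=0$. Set $\xi_{p_n}=\mathcal F^{-1}(J_{n-1})-J_n$ for $n\ge1$, and $\xi_v=0$ at all other vertices. This realizes the prescribed $J_n$, satisfies (6), and has $\xi_v=O(\ell^{-3/2})$. Take
$$\Omega=0,\qquad \omega=K\xi,\qquad K=c_1\Delta\ell^{3/2},$$
with $c_1$ small enough that $|\omega_v|\le\Delta$. The angles are $O(\ell^{-1/2})$, so this is the cohesive state.

Outside the first $(a+1)\ell$ and the last $\ell$ blocks, $\kappa J_n^2=3/(2\ell)$. Thus $T_k=O(\ell)$. As $\ell\to\infty$, the terms of $M_\ell$ with $n\le a\ell$ converge to $\int_0^ae^{-\beta S_{j_*}}$, uniformly on $\Gamma$. The remaining terms total at most $3e^{-10}+o(1)$, uniformly in $L$. So $|M_\ell-P|\le1/5$ on $\Gamma$ for large $\ell$.

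Lemmas 3 and 1 now give $K_c\ge c_1\Delta\ell^{3/2}$ whenever $\mu\le c_0c_1\Delta\ell^{-1/2}$. Choose
$$\ell=\min\{L/(a+2),\,(c_0c_1\Delta/\mu)^2\}.$$
If this exceeds a sufficiently large constant, we obtain the lower bound of Theorem 2. Otherwise the claimed bound is $O(\Delta)$, and it follows from Theorem 1(b) with two frequencies equal to $\pm\Delta$. ∎

The state just constructed has $\delta\asymp\ell^{-1/2}$ and is unstable for $\mu\le cK\delta^4$. We may take $L\asymp\ell$, so that $N\delta^2\asymp1$. For a fixed block, neither condition of Theorem 1(a) can therefore be relaxed by more than a constant factor.

**Conclusion:** On pure simplicial complexes, the stationary weights determine the locked states but not their stability. At bounded degree, the speed of learning can move the threshold by a factor of order $N^{3/2}$, and by no more. For small angles, $\mu\gg K\delta^4$ guarantees the stability predicted by the stationary-weight approximation.

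These results do not contradict the all-to-all formulas of [3]. They concern the first loss of the stationary locked state in a backward sweep. We have not identified the motion that replaces it, or whether it regains stability at smaller coupling. The constants are not optimized, and the construction uses very long chains. It would be useful to know how small an unstable example can be, and whether the instability occurs on the sparse random complexes simulated in [3].

# Supplemental Material

### A. Cohesive states and the block maps

*Proof of Lemma 1.* Let $(\theta,\Omega)$ and $(\theta',\Omega')$ be cohesive. The function $g$ increases on $(-\pi/4,\pi/4)$. Comparing (2) at a maximum of $\theta-\theta'$ gives $\Omega\le\Omega'$, and at a minimum gives $\Omega\ge\Omega'$. Equality forces every neighbour of a maximizer to be a maximizer, so $\theta-\theta'$ is constant.

Compactness and uniqueness show that the cohesive state is continuous in $K\ge K_1$. Any continuous family tending to the in-phase state agrees with it for large $K$. The set of $K\ge K_1$ where the two agree is closed by continuity. It is open because cohesiveness is an open condition. The two therefore agree throughout their common interval, and both conclusions follow. ∎

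*Proof of Lemma 2.* (a) At the origin, the Jacobian is the Laplacian of $H$ grounded at $q$, which is invertible. The implicit function theorem gives the solution. Its expansion follows from $g(\phi)=\phi-\frac23\phi^3+O(\phi^5)$. Adding the equations gives
$$J'=J+\sum_{v\ne q}\xi_v+\sum_\sigma\sum_{v\in\sigma}g(\phi_{v\sigma}).$$
The linear terms cancel within each facet, which proves (4). Also $\partial J'/\partial J=1$ at the origin.

(b) The system is a small perturbation of the grounded Laplacian. It has a unique solution, analytic in the parameters, with $u=1+O(|\zeta|(1+|Y|))$.

For $v\ne q$, let $u^v$ vanish at $q$ and solve $\sum_{\sigma\ni i}w_{i\sigma}\nabla_{i\sigma}u^v=-\mathbf 1_{i=v}$ for $i\ne q$. Put $\pi_v=\sum_{\sigma\ni q}w_{q\sigma}\nabla_{q\sigma}u^v$. By linearity,
$$Y'=\sum_{v\ne q}\pi_v(1+Y\mathbf 1_{v=p})u_v .$$
Adding the equations for $u^v$ gives
$$\pi_v=1-\beta\sum_\sigma\sum_{i\in\sigma}\sin^2\phi_{i\sigma}\,\nabla_{i\sigma}u^v=1+O(J^2+\xi_*^2).$$
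For $v=p$ we have $\nabla u^p=\phi^0+O(J^2+\xi_*^2)$. Hence $\pi_p=1-\kappa\beta J^2+O(J^4+|J|\xi_*+\xi_*^2)$, and (5) follows. ∎

### B. Stability on an arbitrary complex

*Proof of Theorem 1(a).* Suppose the linearization maps a real vector to a multiple of the rotation vector. Its phase part $u$ then satisfies
$$\sum_{\sigma\ni i}\cos2\phi_{i\sigma}\,\nabla_{i\sigma}u=\text{const},$$
and all the cosines are positive. Evaluating at a maximum and a minimum of $u$ shows that the constant is zero, and then that $u$ is constant. So the zero eigenvalue is algebraically simple.

Now suppose $z\neq0$ is an eigenvalue with $\operatorname{Re}z\ge0$. Write (3) as
$$zu_i=\sum_jc_{ij}(1-\beta s_{ij})(u_j-u_i).\tag{S1}$$
Here $c_{ij}=c_{ji}$ is $K$ times the number of facets containing both $i$ and $j\neq i$. We have
$$\sum_jc_{ij}\le\Lambda:=dDK,\qquad 0\le s_{ij}\le s:=\delta^2\le\tfrac1{16},\qquad |\beta|\le2.$$

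*First condition.* We use an $\ell^p$ energy estimate of the kind familiar for Markov generators [14], with the exponent chosen according to $z$. Put $\alpha=z/(z+\mu)=2-\beta$ and $n=|\alpha|^{-2}\ge1$. Let $f_i=|u_i|^2$. For each ordered pair $(i,j)$ set
$$F=\max(f_i,f_j),\qquad t=|f_i-f_j|/F,\qquad \tau=1-(1-t)^n,$$
omitting pairs with $F=0$. Then $\frac12\min(nt,1)\le\tau\le nt$. Define
$$\mathcal M=\sum_if_i^{n+1},\qquad E=\sum_{i,j}c_{ij}F^n|u_i-u_j|^2,\qquad G=\sum_{i,j}c_{ij}F^{n+1}t\tau .$$
Note that $G=\sum c_{ij}(f_i^n-f_j^n)(f_i-f_j)$ and $\sum c_{ij}F^{n+1}\le2\Lambda\mathcal M$. By Cauchy–Schwarz,
$$\Big|\sum c_{ij}s_{ij}f_i^n\bar u_i(u_j-u_i)\Big|\le s\sqrt{2\Lambda\mathcal ME}.\tag{S2}$$

Multiply (S1) by $f_i^n\bar u_i$ and sum over $i$. Using $2\operatorname{Re}\bar u_i(u_j-u_i)=f_j-f_i-|u_j-u_i|^2$ and the symmetry of $c_{ij}$, we get
$$2\mathcal M\operatorname{Re}z\le-\frac G2-\frac{7E}{16}+2s\sum c_{ij}F^{n+1}t+2|\alpha|s\sqrt{2\Lambda\mathcal ME}.$$

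We have $2st\le t\tau/4+8s^2/n$. For $nt\ge1$ this follows from $s\le1/16$, and for $nt\le1$ from the arithmetic–geometric mean inequality. The last term of the display is at most $\frac3{16}E+\frac{32}3\Lambda\mathcal Ms^2|\alpha|^2$. Hence
$$2\mathcal M\operatorname{Re}z+\tfrac14(E+G)\le27\Lambda\mathcal Ms^2|\alpha|^2.\tag{S3}$$

For the imaginary part, symmetry gives
$$\operatorname{Im}\sum c_{ij}f_i^n\bar u_i(u_j-u_i)=\tfrac12\sum c_{ij}(f_i^n-f_j^n)\operatorname{Im}(\bar u_iu_j).$$
Since $|\operatorname{Im}\bar u_iu_j|\le F^{1/2}|u_i-u_j|$ and $\tau^2\le nt\tau$, its modulus is at most $\frac12\sqrt{nEG}$. By (S2) and (S3),
$$\mathcal M|\operatorname{Im}z|\le\tfrac14\sqrt n\,(E+G)+2s\sqrt{2\Lambda\mathcal ME}\le(27+2\sqrt{216})\Lambda\mathcal Ms^2|\alpha| .$$
Adding the bound on $\operatorname{Re}z$ from (S3) gives $|z|\le70\Lambda s^2|\alpha|$. Therefore $\mu\le|z+\mu|\le70\Lambda\delta^4$, which the first condition excludes.

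*Second condition.* Let $v$ be $u$ minus its mean, and let $Q=\frac12\sum c_{ij}|u_i-u_j|^2$. Since $z\ne0$, the vector $u$ is not constant, so $Q>0$. Summing along a path gives $\max|v_i|\le\sqrt{NQ/K}$. Also $\sum c_{ij}|u_i-u_j|\le\sqrt{2N\Lambda Q}$. Multiplying (S1) by $\bar v_i$ and summing yields
$$0\le\operatorname{Re}z\sum|v_i|^2\le-Q+\sqrt{8dD}\,N\delta^2Q ,$$
which the second condition excludes. ∎

*Proof of Theorem 1(b).* The lower bound follows from (2) and $|g|\le1/2$.

For a real vector $h$ with mean $\bar h$, solve $\sum_{\sigma\ni i}\nabla_{i\sigma}\theta=\bar h-h_i$. Let $\Phi(h)$ be the largest absolute angle of the solution. Summing the equations over a superlevel set of $\theta$ shows that adjacent phases differ by at most $N\max|h_i|$. Thus $\Phi(h)\le dN\max|h_i|$.

Consider the compact convex set of mean-zero $\theta$ whose angles are at most $\delta=2\Phi(\omega)/K$. Map $\theta$ to the mean-zero solution of the linear problem with
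$$h_i=\omega_i/K+\sum_{\sigma\ni i}\big(g(\phi_{i\sigma})-\phi_{i\sigma}\big).$$
The image has angles at most $\delta/2+dDN\delta^3$. If $K\ge C\Phi(\omega)\sqrt N$, this is at most $\delta$. Brouwer's theorem then gives a fixed point, which solves (2) with $\Omega=K\bar h$.

For large $C$, this state also satisfies the second condition of part (a). By Lemma 1,
$$K_c\le C\,\Phi(\omega)\sqrt N\le Cd\,\Delta N^{3/2}.\qquad∎\tag{S4}$$

### C. Independent uniform frequencies

On the chain, the linear problem defining $\Phi(\omega)$ can be solved block by block. The input to each block is a partial sum of the $\omega_v-\bar\omega$. Kolmogorov's maximal inequality gives $\Phi(\omega)\le C\Delta\sqrt N$ with probability at least $1-\rho/2$. The upper bound of Theorem 3 follows from (S4).

For the lower bound, we show that random frequencies imitate the profile $j_*$ at some length scale. The scaling limit of (4) is
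$$j(x)=j(0)+W(x)+\nu x+\int_0^xj^3,\tag{S5}$$
where $W$ is continuous and $W(0)=0$. Equivalently, $y=j-W$ solves $y'=\nu+(y+W)^3$.

**Lemma 4.** *There are a number $n$ and a set $\mathcal E\subset C[0,\infty)$ of positive Wiener measure with the following property. If $W\in\mathcal E$ and $A\ge n$, then every solution $(j,\nu)$ of (S5) on $[0,A]$ with $j(0)=0$ satisfies*
$$\Big|\int_0^Ae^{-\beta S_j}-P(\beta)\Big|<\frac16\qquad\text{on }\Gamma .$$

*Proof.* We begin with a compactness observation. Consider solutions on intervals whose lengths tend to infinity, with $W$ converging locally uniformly and $\nu$ bounded. A large value of $|y|$ would cause blow-up within unit time. So the solutions are locally bounded, and a subsequence converges locally uniformly to a solution on $[0,\infty)$. If $j(0)=0$, then $\nu$ is automatically bounded. Indeed, a large $|\nu|$ makes $|y(1)|$ large and causes blow-up before $x=2$.

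Call a window $[x,x+b]$ *good* if $|W(x+t)-W(x)+t|\le h$ for $0\le t\le b$. We can choose $h>0$ and an integer $b\ge1$ such that, when $|\nu|\le h$, every solution on a good window has $j\ge1/2$ on $[x,x+1]$. Otherwise, letting $h\to0$ and $b\to\infty$ would give a solution of $j'=j^3-1$ on $[0,\infty)$ that takes a value at most $1/2$. Every such solution blows up.

Let $\mathcal N(x)$ count the good windows $[kb,(k+1)b]$ contained in $[0,x]$. When $|\nu|\le h$, we have $S_j\ge\frac38\mathcal N$. For Brownian $W$, these windows are good independently, each with the same positive probability. For $n$ a multiple of $b$, put
$$I_n=\int_n^\infty e^{-\frac38(\mathcal N(x)-\mathcal N(n))}dx .$$
This is finite almost surely and independent of $W|_{[0,n]}$, and its law does not depend on $n$. Fix $I$ with $\Pr(I_n\le I)\ge1/2$.

Put $W_*(x)=j_*(x)-\int_0^xj_*^3$ and
$$\mathcal E_n=\Big\{\sup_{[0,n]}|W-W_*|\le1/n,\ \ I_n\le I\Big\}.$$
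Wiener measure has full support on $[0,n]$, so each $\mathcal E_n$ has positive measure.

Suppose no $\mathcal E_n$ has the required property, and choose a violating solution $(j_n,\nu_n)$ on $[0,A_n]$ for each $n$. A subsequence converges to a solution $(j,\nu)$ on $[0,\infty)$ with $W=W_*$. The difference $U=j-j_*$ satisfies
$$U(0)=0,\qquad U'=\nu+U(j^2+jj_*+j_*^2).$$
The bracket is at least $U^2/4$, so $U$ would blow up if $\nu\ne0$. Hence $\nu=0$ and $j=j_*$.

Since $W_*$ has slope $-1$ beyond $a+1$, all windows in $[a+1,n]$ are good for large $n$. Along the subsequence we eventually have $|\nu_n|\le h$, and so
$$\int_x^{A_n}e^{-S_{j_n}}\le C(1+I)e^{-3x/(8b)}\qquad(x\le n).$$
Therefore $\int_0^{A_n}e^{-\beta S_{j_n}}$ converges uniformly on $\Gamma$ to the integral in (7). This contradicts the choice of $j_n$. ∎

*Proof of the lower bound in Theorem 3.* Let $V_L$ be the linear interpolation on $[0,1]$ of
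$$V_L(k/L)=-\frac1\Delta\sqrt{\frac3{mL}}\ \sum_{i\le k}\ \sum_{v\in H_i\setminus\{p_{i-1}\}}\omega_v .$$
By the theorems of Donsker and Skorokhod [15], we may realize the frequencies on one probability space so that $V_L\to V$ uniformly on $[0,1]$ almost surely. Here $V$ is a standard Brownian motion on $[0,\infty)$.

The scaling $V\mapsto\sqrt2\,V(\cdot/2)$ is ergodic, because it is a time shift of the mixing Ornstein–Uhlenbeck process $e^{-t/2}V(e^t)$. Almost surely, then, there is $A=2^k\ge n$ such that $W=\sqrt A\,V(\cdot/A)$ belongs to $\mathcal E$. Fix such a realization and set
$$\ell=\frac LA,\qquad K=\Delta\ell\sqrt{\frac{\gamma m}3},\qquad \Omega=\frac{\nu K}{m\sqrt\gamma\,\ell^{3/2}},\qquad j_i=\sqrt{\gamma\ell}\,J_i,\qquad W_L=\sqrt A\,V_L(\cdot/A).$$
For bounded $\nu$ we have $\xi_v=O(1/\ell)$. While the $j_i$ remain bounded, (4) becomes
$$j_i-j_{i-1}=W_L\Big(\frac i\ell\Big)-W_L\Big(\frac{i-1}\ell\Big)+\frac{\nu+j_i^3}{\ell}+O(\ell^{-3/2}),\qquad j_L=0 .$$

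In the backward direction the cubic term is restoring. So (S5) has a unique solution $j(\cdot\,;\nu)$ on $[0,A]$ with $j(A;\nu)=0$. By Gronwall's inequality, the recursion converges to it uniformly, for $\nu$ in any bounded set.

The value $j(0;\nu)$ is continuous and strictly decreasing in $\nu$. Let $R=\sup_{[0,A]}|W|$. If $\nu>R^3+R/A$, then $j(0;\nu)<0$, since otherwise $y'\ge\nu-R^3$ throughout and $y(A)>R$. The opposite sign holds for $\nu<-R^3-R/A$. Hence $j(0;\nu)$ has a unique zero $\nu_*$.

Condition (6) prescribes $j_0=-\sqrt{\gamma\ell}\,\xi_{p_0}=O(\ell^{-1/2})$. By the intermediate value theorem, it holds for some $\nu_L\to\nu_*$. The resulting locked state has angles $O(\ell^{-1/2})$, so it is the cohesive state. Its function $M_\ell$ converges uniformly on $\Gamma$ to $\int_0^Ae^{-\beta S_j}$, where $j=j(\cdot\,;\nu_*)$. Also $T_k\le L=A\ell$.

Lemmas 4, 3 and 1 now apply. Almost surely there is $c>0$ such that, for all large $L$, we have $K_c\ge c\Delta N$ whenever $\mu\le c\Delta/N$. By Fatou's lemma, a sufficiently small deterministic $c$ works with probability at least $1-\rho/2$ for all large $L$. Together with the upper bound, this proves Theorem 3. ∎
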